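# The Low-Rate Price of Hop-wise Scheduling in Multi-hop Control of Unstable Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ugo Abara and Hirche proposed scheduling control loops over an $L$-hop network by a distributed value of information (dVoI), with each hop acting independently. We quantify the cost of this independence at low packet rates, for unstable LQG plants, lossless unit-delay links, and schedulers that do not depend on the control inputs. A design has exponent ratio $\kappa$ if its cost is $(J^\star)^{\kappa+o(1)}$ in the worst case over the per-hop packet budgets, where $J^\star$ is the optimal cost. With prices that satisfy complementary slackness, dVoI has ratio exactly $L$. For $L\ge2$, the best non-random hop-wise prices give exactly $2$. No design whose schedulers ignore downstream budgets has a ratio below $1/(L(2^{1/L}-1))$. This bound tends to $1/\ln2$, and an explicit design has ratio at most $1/\ln 2$ for every $L$. If the schedulers share one of $M$ labels computed from the budgets, the best ratio tends to $[(\ln2)/M+2^{1-1/M}-1]^{-1}$ as $L\to\infty$.

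**Index Terms.** Distributed value of information, multi-hop networked control, lower bounds, nested sampling.

## I. Introduction

Measurements in a networked control system often cross several links before they reach a controller. Each link is shared among loops and has its own packet budget. It is attractive to let each link enforce its budget locally, since a change at one link then requires no action upstream.

Ugo Abara and Hirche [1] developed such an architecture. Each scheduler compares a local value of information with a local price, the multiplier of its own rate constraint. Their performance guarantee is relative to the policy that transmits at every step. It leaves open how far dVoI is from the optimum, and how much a better rule could gain while keeping the hops independent.

In this article we study both questions for unstable plants at low packet rates. The difficulty is that a relay can only thin the stream it receives. Removing even a few packets from a regular stream doubles some sampling gaps, and the cost grows exponentially with the gap. A dVoI relay also removes packets only by holding them until they are overwritten, and these holding times add up along the path. We show that the accumulation of delay can be avoided, whereas part of the loss from thinning cannot.

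### A. Related Work

For a single hop, certainty equivalence under event-triggered sampling was studied in [2]. Global optimality of a value-of-information policy was proved in [3], and transmission delay was treated in [4]. In [5], several loops share one constraint through a price adjusted by dual ascent. Klügel et al. [6] consider multi-hop networks with negligible transport delay, in which back-pressure carries a network price to the sensor. We quantify the loss when such backward information is absent or limited.

For a scalar plant and state-independent sampling over one link, Etcibasi et al. [7] express the cost through an exponential moment of the sampling interval. They show that the most nearly periodic schedule is optimal. Our benchmark, Lemma 2, is a coarse counterpart of this fact. It must also cover event-triggered schedules, whose timing carries information [8]. We handle timing by counting, as in data-rate theorems [9].

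The constant $1/\ln2$ and the sequence $\log_2(2l+1) \bmod 1$ are due to de Bruijn and Erdős [10], who studied the largest gap left by points placed successively on a circle; see also [11]. Lemma 5 adapts their argument, and Theorem 4 extends their sequence. A related loss of 44% occurs in power-of-two lot sizing [12]. Measuring coordination by a number of labels follows the literature on online algorithms with advice [13]. We know of no earlier lower bound on the control cost of hop-wise independence.

### B. Contributions

The following results hold for every finite collection of unstable plants satisfying Assumption 1, with the policies of Section III and in the low-rate limit of Section IV.

i. With prices satisfying complementary slackness, dVoI has exponent ratio exactly $L$. Ratios close to $L$ occur when the budgets are strictly decreasing and nearly equal (Theorem 1).

ii. For $L\ge2$, the best non-random hop-wise prices for dVoI give ratio exactly $2$ (Theorem 2).

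iii. Every hop-wise design has ratio at least $1/(L(2^{1/L}-1))$, even with randomization, nonlinear control and signalling through packet timing (Theorem 3). An explicit design has ratio at most $1/\ln2$ (Theorem 4).

iv. With $M$ coordination labels, we give upper and lower bounds that coincide as $L\to\infty$. For designs in which a tighter last budget only removes packets, they coincide for every $L\ge2$ (Theorems 3 and 4).

*Notation.* We write $\|x\|_Q^2=x^\top Qx$, $x^+=\max(x,0)$, and $\operatorname{frac}(x)=x-\lfloor x\rfloor$. The letter $c$ denotes a positive constant that may change between uses. We omit the loop index $i$ when discussing one loop.

## II. Preliminaries

### A. System Model

There are $N$ plants
$$x^i_{k+1}=A_ix^i_k+B_iu^i_k+w^i_k,\qquad y^i_k=C_ix^i_k+v^i_k,\qquad 0\le k<T,$$
each of state dimension at most $\nu$. The primitive variables $x_0^i$, $w^i_k$, $v^i_k$ are independent centered Gaussians with covariances $\Omega_i$, $W_i$, $V_i$. The state, input and terminal cost weights are $Q_i$, $R_i$, $S_i$. Let $h_i$ be the natural logarithm of the spectral radius of $A_i$, and put $H=\sum_ih_i$.

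**Assumption 1.** For every $i$, we have $h_i>0$ and $W_i,V_i,Q_i,R_i\succ0$. The pair $(A_i,B_i)$ is stabilizable and $(A_i,C_i)$ is detectable. The matrices $S_i$ and $\Omega_i$ are the stabilizing solutions of the control and prediction Riccati equations.

The last condition makes the following matrices constant in time:
$$F=(R+B^\top SB)^{-1}B^\top SA,\quad \Gamma=F^\top(R+B^\top SB)F,\quad K=\Omega C^\top(C\Omega C^\top+V)^{-1}.$$
Both $A-BF$ and $(I-KC)A$ are Schur stable. The Kalman estimate satisfies
$$\hat x_0=\zeta_0,\qquad \hat x_k=A\hat x_{k-1}+Bu_{k-1}+\zeta_k .$$
The innovations $\zeta_k$ are i.i.d., and each is $K$ times a nondegenerate centered Gaussian vector. Moreover, $\zeta_k$ is a function of $x_0,w_{0:k-1},v_{0:k}$ that does not depend on the inputs.

### B. Network Model

Node $1$ is at the sensor and node $L+1$ is the controller. If $\delta^i_k[j]=1$, node $j$ sends a packet of loop $i$ at time $k$, and node $j+1$ receives it at time $k+1$.

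The *stamp* $\sigma_k[j]$ is the time of the newest measurement that has reached node $j$. Thus $\sigma_k[1]=k$, $\sigma_0[j]=-1$ for $j\ge2$, and
$$\sigma_{k+1}[j+1]=\begin{cases}\sigma_k[j],&\delta_k[j]=1,\\ \sigma_k[j+1],&\delta_k[j]=0.\end{cases}$$
Stamps are nondecreasing in $k$ and nonincreasing in $j$. The age of information is $\Delta_k[j]=k-\sigma_k[j]$. Let $\mathcal D[j]$ be the set of nonnegative stamps sent over hop $j$. Then
$$\mathcal D[1]\supseteq\dots\supseteq\mathcal D[L],\qquad |\mathcal D[j]|\le\sum_k\delta_k[j],\qquad \sigma_k[j+1]\in\mathcal D[j]\cup\{-1\}.\tag{1}$$

## III. Information Structure

Let $\omega$ be common randomness, independent of the primitive variables. A policy is *admissible* if it has the following form.

*Schedulers.* Each $\delta^i_k[j]$ is a measurable function of $\omega$ and the innovations of all loops up to time $k$.

*Controllers.* Each $u^i_k$ is a measurable function of $\omega$, the innovations $\zeta^i_t$ with $t\le\sigma^i_k[L+1]$, and the decisions $\delta^i_{0:k-1}[j]$ at all hops.

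**Remark 1.** This class contains the schedulers of [1, Theorem 2]. It also gives the nodes information that they would not physically receive, which strengthens the lower bounds. Our constructions do not use that extra information.

As in [1], the schedulers do not depend on the control inputs. This restriction matters, because a controller could otherwise signal to its sensor through the plant, as in [14].

## IV. Problem Statement

### A. Control Performance and Communication Constraints

The problem of [1], with the cost divided by $T$, is to minimize
$$J=\frac1T\sum_{i=1}^N\mathbb E\Big[\|x^i_T\|^2_{S_i}+\sum_{k=0}^{T-1}\big(\|x^i_k\|^2_{Q_i}+\|u^i_k\|^2_{R_i}\big)\Big]$$
subject to
$$r[j]:=\mathbb E\sum_{i,k}\delta^i_k[j]\le R[j],\qquad j=1,\dots,L.\tag{2}$$
The budgets satisfy $R[1]\ge\dots\ge R[L]>0$. Write $\tau_j=T/R[j]$, and let $J^\star$ be the infimum of $J$ over admissible policies satisfying (2).

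### B. Hop-wise Designs

Fix the plants and $L$. A *design* assigns an admissible policy to each horizon and budget vector.

**Definition 1.** A design is *hop-wise* if the policy at hop $j$ depends on the budgets only through $R[1],\dots,R[j]$. It is *$M$-coordinated* if that policy may also depend on a common label in $\{1,\dots,M\}$, which is a deterministic function of $T$ and all budgets. Controllers may always depend on all budgets.

Hop-wise designs are the case $M=1$. They include all admissible schemes in which each scheduler knows its own budget and whatever upstream nodes tell it.

### C. Exponent Ratio

A *profile* is a vector $b$ with $0<b_1\le\dots\le b_L$. We set $\tau_j=nb_j$ and let $n\to\infty$, along an arbitrary fixed sequence of horizons $T=T_n\ge n^3$. Implied constants may depend on the plants, $L$ and $b$, but not on $T$. All asymptotic lemmas also apply along subsequences.

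**Definition 2.** The *exponent ratio* of a design is
$$\kappa=\sup_b\ \limsup_{n\to\infty}\frac{\ln J}{\ln J^\star},$$
where $J=\infty$ if (2) is violated.

## V. Age of Information and Control Cost

### A. Network Estimators

The estimators of [1] and their mismatch errors are
$$\hat x_k[j]=\hat x_k-\sum_{t=\sigma_k[j]+1}^{k}A^{k-t}\zeta_t,\qquad \tilde x_k[j]=\sum_{t=\sigma_k[j+1]+1}^{\sigma_k[j]}A^{k-t}\zeta_t.\tag{3}$$
All our upper bounds use the certainty equivalent controller $u_k=-F\hat x_k[L+1]$. With this controller, completion of squares gives
$$J\le c+\frac2T\sum_{i,k}\mathbb E\big\|\hat x^i_k-\hat x^i_k[L+1]\big\|^2_{\Gamma_i}.\tag{4}$$
Recall that $\|A^g\|\le c(1+g)^{\nu-1}e^{hg}$. Hence, for a deterministic schedule,
$$h_i\Delta^i_k[L+1]\le\theta\ \text{ for all }i,k\quad\Longrightarrow\quad J\le c(1+\theta)^{2\nu}e^{2\theta}.\tag{5}$$

### B. A Converse for Arbitrary Policies

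The next lemma shows that neither silence nor packet timing can compensate for old data at the exponential scale.

**Lemma 1.** Consider admissible policies with $r[j]=O(T/n)$ for all $j$. Suppose $J\le e^{2\eta n}$ for large $n$, where $\eta\ge0$. Then, for every $\eta'>\eta$, the expected number of pairs $(i,k)$ with $h_i\Delta^i_k[L+1]>\eta'n$ is $o(T)$.

*Proof.* Fix a loop. Put $g=\lfloor\eta'n/h\rfloor$ and $\bar\eta=(\eta+\eta')/2$. Let $\mathcal E_k$ be the event $h\Delta_k[L+1]>\eta'n$, and let $s=k-g$. On $\mathcal E_k$ we have $\sigma_k[L+1]<s$, so we may assume $s\ge0$.

Let $\mathcal F$ be generated by $\omega$ and all primitive variables except this loop's $w_s$. All innovations and scheduling decisions up to time $s$ are $\mathcal F$-measurable. Call the array $(\delta_t[j])_{s<t<k,\ j\le L}$ the *pattern*.

On $\mathcal E_k$, the inputs $u_{0:k-1}$ are determined by $\mathcal F$ and the pattern. So for each pattern $p$ there is an $\mathcal F$-measurable vector $f_p$ such that
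$$x_k=A^{g-1}w_s+f_p$$
whenever $\mathcal E_k$ occurs with pattern $p$.

Project this identity onto a left eigenvector of $A$ whose eigenvalue has modulus $e^h$. Since $W\succ0$, the real or imaginary part of the projection of $w_s$ has a bounded density. As $w_s$ is independent of $\mathcal F$,
$$\mathbb P\big(\|A^{g-1}w_s+f_p\|\le e^{\bar\eta n}\big)\le c\,e^{-(\eta'-\bar\eta)n}.$$

At most $(Lg+1)^{\sqrt n}=e^{o(n)}$ patterns contain no more than $\sqrt n$ transmissions. A union bound over these patterns and two applications of Markov's inequality give
$$\mathbb P(\mathcal E_k)\le e^{-(\eta'-\bar\eta)n+o(n)}+e^{-2\bar\eta n}\,\mathbb E\|x_k\|^2+\frac1{\sqrt n}\sum_j\sum_{s<t<k}\mathbb E\,\delta_t[j].$$
Sum over $k$. The first term contributes $o(T)$. So does the second, since $\sum_k\mathbb E\|x_k\|^2\le cTJ$. The third contributes at most $g\sum_jr[j]/\sqrt n=O(T/\sqrt n)$. ∎

**Lemma 2.** Let $a>0$. Admissible policies with $r[j]=O(T/n)$ for all $j$ and $\min_jr[j]\le(1+o(1))T/(an)$ satisfy $\ln J\ge2Han-o(n)$. Moreover,
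$$\ln J^\star=2H\tau_L+o(n).\tag{6}$$

*Proof.* Suppose the first claim fails. By Lemma 1, there are $a'\in(0,a)$ and a subsequence along which $\Delta^i_k[L+1]\le Ha'n/h_i$ at all but $o(T)$ times, in expectation. Each stamp serves at most $Ha'n/h_i$ such times, so
$$T-o(T)\le\big(1+\mathbb E|\mathcal D^i[L]|\big)Ha'n/h_i.$$
Multiply by $h_i/H$, sum over $i$, and use (1). This gives $T-o(T)\le a'n(N+\min_jr[j])$, a contradiction.

The lower bound in (6) follows with $a=b_L$. For the upper bound, sample loop $i$ at the positive multiples of $\lceil H\tau_L/h_i\rceil$ and forward each packet on arrival. This satisfies (2), and (5) applies with $\theta=H\tau_L+O(1)$. ∎

## VI. Limits of dVoI-Based Scheduling

Given prices $\lambda[j]\ge0$, the dVoI policy [1, Theorem 3] is
$$\delta^i_k[j]=1\iff k\le T-(L+1-j)\ \text{ and }\ \big\|A_i^{L+1-j}\tilde x^i_k[j]\big\|^2_{\Gamma_i}>\lambda[j].\tag{7}$$
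Put $\theta_j=\frac12\ln\lambda[j]\in[-\infty,\infty)$. Every transmission under (7) carries a new stamp, so $r[j]=\sum_i\mathbb E|\mathcal D^i[j]|$.

For $k\ge L$, let $k_j=k-(L+1-j)$. Following the stamps $\sigma_{k_j}[j]$ along the path gives
$$\hat x_k-\hat x_k[L+1]=\sum_{t=k-L+1}^kA^{k-t}\zeta_t+\sum_{j=1}^L(1-\delta_{k_j}[j])A^{L+1-j}\tilde x_{k_j}[j].$$
Together with (4) and (7), this yields
$$J\le c\Big(1+\sum_je^{2\theta_j}\Big).\tag{8}$$

### A. Prices as Holding Times

At low rates, (7) behaves like a threshold on the receiver's age. The following lemma is proved in the Appendix.

**Lemma 3.** Each loop has a random set of *good* times in $[L\nu,T-L]$. For large $n$, each integer in this interval is good with probability at least $1-n^{-3}$. Under (7), if $k$ is good and $0\le\theta=O(n)$, then:

(a) if $\theta_j\ge\theta$ and $\delta_k[j]=1$, then $h\Delta_k[j+1]\ge\theta-O(\sqrt n)$;

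(b) if $\theta_1,\dots,\theta_j\le\theta$, then $h\Delta_k[j+1]\le\theta+O(\sqrt n)$.

The implied constants are non-random.

Call a time *clean* if all integers within distance $c_0n$ of it are good. We take the constant $c_0$ large enough for each argument, and enlarge it only finitely often. For any fixed $c_0$, the expected number of times in $[0,T)$ that are not clean is
$$O(n)+O(nT/n^3)=O(T/n^2).\tag{9}$$

Lemma 3(a) has two consequences for large $n$.

*Separation.* Let $0\le\theta_1=O(n)$, and let $s\in\mathcal D[1]$ be clean. Every other $s'\in\mathcal D[1]\cup\{-1\}$ satisfies
$$h|s-s'|\ge\theta_1-O(\sqrt n).\tag{10}$$
To see this, apply Lemma 3(a) at time $s$, and also at the next transmission of hop 1 if it occurs within $c_0n$ steps.

*Holding.* Let $0\le\theta_j=O(n)$, let $s\in\mathcal D[j]$ be clean, and fix $\varepsilon>0$. Then
$$h(k-s)\le\theta_j-\varepsilon n\quad\Longrightarrow\quad\sigma_k[j+1]\le s.\tag{11}$$
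Otherwise hop $j$ would transmit at a time in $(s,k)$ at which node $j+1$ holds stamp $s$, contrary to Lemma 3(a).

**Lemma 4.** Let $0\le\theta=O(n)$ and $\theta'=\Theta(n)$. Under (7):

(a) If $\theta_1,\dots,\theta_{j-1}\le\theta$ and $\theta_j\ge\theta+\theta'$, then $r[j]\le(1+o(1))HT/\theta'$.

(b) If $\theta_1\le\theta'$, then $r[1]\ge(1-o(1))HT/\theta'$.

(c) Let $j\ge2$, and let $\theta_1\le\dots\le\theta_{j-1}$ be positive and of order $n$. If $\theta_j\le\theta_{j-1}+\theta_1-\varepsilon n$ for a fixed $\varepsilon>0$, then $r[j]\ge r[j-1]-O(T/n^2)$.

*Proof.* (a) A transmission at time $k$ advances the stamp of node $j+1$ by $\Delta_k[j+1]-\Delta_k[j]$. At a good time, Lemma 3 bounds this advance below by $(\theta'-O(\sqrt n))/h$. The advances sum to at most $T$. Sum over the loops, and use (9) for the remaining times.

(b) At good times, $\Delta_k[2]\le(\theta'+O(\sqrt n))/h$. Each stamp therefore serves at most that many good times. By (9), $1+\mathbb E|\mathcal D[1]|\ge(1-o(1))hT/\theta'$. Sum over the loops.

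(c) Decrease $\varepsilon$ so that $\varepsilon n\le\theta_1$. Then $\theta_1,\dots,\theta_j$ are all at most $\theta_{j-1}+\theta_1-\varepsilon n$. Take a clean $s\in\mathcal D[j-1]$, and set
$$k=s+\lfloor(\theta_{j-1}-\varepsilon n/2)/h\rfloor.$$
By (11) for hop $j-1$, we have $\sigma_k[j+1]\le\sigma_k[j]\le s$. By Lemma 3(b),
$$h(s-\sigma_k[j+1])=h\Delta_k[j+1]-h(k-s)\le\theta_1-\varepsilon n/2+O(\sqrt n).$$
Separation (10) now forces $\sigma_k[j+1]=s$. Thus every clean stamp that crosses hop $j-1$ also crosses hop $j$, and (9) completes the proof. ∎

Part (c) explains the loss. To remove any fixed fraction of its packets, a relay must add almost a full sampling period of delay.

### B. Prices Satisfying Complementary Slackness

In [1], the prices are Lagrange multipliers for (2). We call prices *balanced* if policy (7) satisfies (2) and
$$\lambda[j]\,(R[j]-r[j])=0\quad\text{for all }j.$$
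These are exactly the fixed points of the local dual update $\lambda[j]\leftarrow(\lambda[j]+\gamma(r[j]-R[j]))^+$, for any $\gamma>0$.

**Theorem 1.** Let Assumption 1 hold, and fix a profile $b$.

(a) For large $n$, balanced prices exist and can be chosen hop-wise.

(b) With any balanced prices and the certainty equivalent controller,
$$\ln J\le2H(\tau_1+\dots+\tau_L)+o(n).$$

(c) If $b_1<\dots<b_L$, then with any balanced prices and any admissible controller,
$$\ln J\ge2LH\tau_1-o(n).$$

Consequently, dVoI with balanced prices and certainty equivalent control has exponent ratio exactly $L$.

*Proof.* (a) If $j\ge2$ and $\lambda[j]=0$, hop $j$ forwards every packet on arrival. Indeed, suppose it has done so for all earlier packets, and hop $j-1$ transmits at time $k$. Then $\tilde x_{k+1}[j]=A\tilde x_k[j-1]$. The value in (7) is therefore unchanged and positive, and the deadline moves by one step. Hence $r[j]=r[j-1]$.

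If $\lambda[1]=0$, Lemma 4(b) with $\theta'=H\tau_1/2$ gives $r[1]>R[1]$ for large $n$. By induction on $j$, prices are therefore balanced if and only if
$$r[j]=R[j]\quad\text{for all }j.\tag{12}$$

Fix the upstream prices. By (3), the decisions at hop $j$ are determined by the upstream decisions and by comparisons of $\lambda[j]$ with finitely many squared norms of centered Gaussian vectors. These have no atoms in $(0,\infty)$, and the comparisons are strict. Thus $r[j]$ is continuous in $\lambda[j]\in[0,\infty)$ and tends to zero at infinity. The intermediate value theorem solves (12) successively for $j=1,\dots,L$. Choosing the smallest solution at each step uses only $R[1],\dots,R[j]$.

(b) Lemma 4(a), equation (12) and induction give $\theta_j\le H(\tau_1+\dots+\tau_j)+o(n)$. Apply (8).

(c) Lemma 4(b) gives $\theta_1\ge H\tau_1-o(n)$. The profile is strictly increasing, so $r[j-1]-r[j]=\Omega(T/n)$. Applying Lemma 4(c) successively gives $\theta_j\ge\theta_{j-1}+\theta_1-o(n)$. Hence
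$$LH\tau_1-o(n)\le\theta_L=O(n).$$

Fix a small $\varepsilon>0$. For each clean $s\in\mathcal D[L]$, consider the times $k$ with
$$\theta_L-2\varepsilon n\le h(k-s)\le\theta_L-\varepsilon n.$$
By (11), $h\Delta_k[L+1]\ge\theta_L-2\varepsilon n$ at these times. Each such interval contains $\Omega(n)$ times, and the intervals of one loop are disjoint by (10). By (9) and (12), their expected number over all loops is $\Omega(T/n)$.

They therefore cover $\Omega(T)$ pairs $(i,k)$ in expectation. Lemma 1 gives $\ln J\ge2LH\tau_1-4\varepsilon n-o(n)$. Let $\varepsilon\to0$.

Finally, (b) and (6) bound the ratio by $L$. Part (c) bounds it below by $Lb_1/b_L$, which can be arbitrarily close to $L$. ∎

**Remark 2.** The loss comes from the pricing. Suppose the sensors know $R[L]$. Choose $\lambda[1]$ so that $r[1]=R[L]$, and set all other prices to zero. This policy is feasible, and Lemma 4(a) and (8) show that it attains the optimal exponent. It is not hop-wise.

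### C. The Best Hop-wise Prices

**Theorem 2.** Let Assumption 1 hold and $L\ge2$. Among hop-wise designs that use (7) with non-random prices, the smallest exponent ratio is $2$. It is attained by
$$\theta_j=HP_j+(j-1)P_j^{2/3},\tag{13}$$
where $P_j$ is the smallest power of two that is at least $\tau_j+\tau_j^{2/3}$.

*Proof. Lower bound.* We may assume that, for each profile, the design is feasible for large $n$. Set $\tau_1=n$. This determines $\theta_1$, whatever the other budgets are. Pass to a subsequence on which $\theta_1/(Hn)$ tends to an extended real number $p$. Lemma 4(b) and feasibility give $p\ge1$.

If $p>2$, Lemma 4(a) gives $r[1]\le(1+o(1))T/(2n)$. By Lemma 2, the profile $(1,\dots,1)$ then gives ratio at least $2$.

If $p\le2$, use the profile $(1,p+\varepsilon,\dots,p+\varepsilon)$ with $\varepsilon>0$ small. Lemma 4(b) gives $r[1]-r[2]=\Omega(T/n)$. So the expected number of clean stamps $s\in\mathcal D[1]\setminus\mathcal D[2]$, over all loops, is $\Omega(T/n)$. For each such $s$, consider the times with
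$$\theta_1-2\varepsilon n\le h(k-s)\le\theta_1-\varepsilon n.$$
The controller's stamp at these times is at most $s$ by (11), and it differs from $s$. By (10),
$$h\Delta_k[L+1]\ge2\theta_1-2\varepsilon n-O(\sqrt n).$$
As before, these intervals cover $\Omega(T)$ pairs in expectation. Lemma 1 and (6) give $\kappa\ge(2Hp-2\varepsilon)/(H(p+\varepsilon))$. Let $\varepsilon\to0$.

*Upper bound.* Use the prices (13), which increase with $j$. We claim that a transmission over hop $j$ at a clean time $k$ advances the receiver's stamp by an amount $I$ with
$$hI=HP_j+O(\sqrt n).\tag{14}$$
For $j=1$, this is Lemma 3. For $j\ge2$, Lemma 3 gives
$$H(P_j-P_{j-1})+P_j^{2/3}-O(\sqrt n)\le hI\le h\Delta_k[j+1]\le HP_j+o(n).$$

The advance $I$ is a sum of some number $q$ of consecutive advances of hop $j-1$. These were sent between times $\sigma_k[j+1]$ and $k$, hence within $O(n)$ steps of $k$. After enlarging $c_0$ for hop $j$, the induction hypothesis applies to all of them. Thus $q=O(1)$ and $hI=qHP_{j-1}+O(\sqrt n)$. For large $n$ it follows that
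$$P_j/P_{j-1}-1<q<P_j/P_{j-1}+1.$$
Since $P_j/P_{j-1}$ is an integer, it equals $q$. This proves (14).

The advances of each loop sum to at most $T$. Hence, for large $n$,
$$r[j]\le\frac{T}{P_j-O(\sqrt n)}+O(T/n^2)\le\frac T{\tau_j}.$$
Finally, $\theta_L\le2H\tau_L+o(n)$, so (8) and (6) give ratio at most $2$. ∎

## VII. Limits of All Hop-wise Designs

We now allow arbitrary admissible schedulers. Define
$$\kappa_M=\Big[\frac{\ln2}{M}+2^{1-1/M}-1\Big]^{-1}.$$
In particular, $\kappa_1=1/\ln2$.

### A. Lower Bound

For a set $\mathcal X\subseteq\{-1,\dots,T-1\}$ containing $-1$, its *gaps* are the $|\mathcal X|$ intervals between consecutive points of $\mathcal X\cup\{T\}$. The following form of the argument in [10] tolerates a few long gaps. It is also linear in the cardinalities, so it applies to budgets imposed in expectation.

**Lemma 5.** Let $\mathcal X_1\supseteq\dots\supseteq\mathcal X_m$ be such sets, and let $0\le g_1\le\dots\le g_m$. Let $U_l$ be the sum of $(\text{length}-g_l)^+$ over the gaps of $\mathcal X_l$. Then
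$$T\le(2g_1-g_m)|\mathcal X_m|+\sum_{l<m}(g_{l+1}-g_l)|\mathcal X_l|+\sum_{l\le m}U_l.$$

*Proof.* For a gap of $\mathcal X_m$, let $p$ be the smallest index for which it is also a gap of $\mathcal X_p$. Its length is at most
$$g_1+\sum_{l<p}(g_{l+1}-g_l)$$
plus its contribution to $U_p$. If $p>l$, its interior contains a point of $\mathcal X_l\setminus\mathcal X_m$. So at most $|\mathcal X_l|-|\mathcal X_m|$ gaps have $p>l$. Summing over the gaps gives
$$T+1\le g_1|\mathcal X_m|+\sum_{l<m}(g_{l+1}-g_l)(|\mathcal X_l|-|\mathcal X_m|)+\sum_lU_l,$$
and the claim follows. ∎

Call a design *monotone* if decreasing $R[L]$, with the other budgets and the label unchanged, almost surely adds no element to any $\mathcal D^i[L]$.

**Theorem 3.** Let Assumption 1 hold, and let $\kappa$ be the exponent ratio of an $M$-coordinated design.

(a) With $m=\lceil L/M\rceil$,
$$\frac1\kappa\le(m-1)(2^{1/L}-1)+2^{1-(m-1)/L}-1\le\frac1{\kappa_M}+\frac1L.\tag{15}$$
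In particular, every hop-wise design satisfies
$$\kappa\ge\frac1{L(2^{1/L}-1)}.$$

(b) If $L\ge2$ and the design is monotone, then $\kappa\ge\kappa_M$.

*Proof.* Assume $\kappa<\infty$, and fix $\kappa'>\kappa$.

(a) Put $\beta_j=2^{(j-1)/L}$, and consider the $L$ profiles
$$b^{(j)}=(\beta_1,\dots,\beta_{j-1},\beta_j,\beta_j,\dots,\beta_j).$$
For each $n$, at least $m$ of them receive the same label. Pass to a subsequence on which the same indices $j_1<\dots<j_m$ do so, and write $a_l=\beta_{j_l}$.

Run these $m$ policies with the same primitive variables and the same $\omega$. Let $\mathcal X^i_l$ be the set $\mathcal D^i[j_l]\cup\{-1\}$ under profile $b^{(j_l)}$. The first $j_l$ hops act identically under $b^{(j_l)}$ and $b^{(j_m)}$. By (1),
$$\mathcal X^i_1\supseteq\dots\supseteq\mathcal X^i_m,\qquad \sum_i\mathbb E|\mathcal X^i_l|\le N+\frac T{a_ln}.\tag{16}$$

Set $g^i_l=\kappa'Ha_ln/h_i$. Under profile $b^{(j_l)}$, the controller's stamp at time $k$ belongs to $\mathcal X^i_l$ and is smaller than $k$. Within a gap $(s,s']$, its age is therefore at least $k-s$. Consequently,
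$$U^i_l\le1+\#\{k<T:\Delta^i_k[L+1]>g^i_l\}.$$
Since $\kappa'>\kappa$, Lemma 1 and (6) give $\mathbb EU^i_l=o(T)$.

Apply Lemma 5 to each loop, multiply by $h_i/H$, sum over $i$, and take expectations. All coefficients are nonnegative because $a_m<2a_1$, so we may substitute (16). Dividing by $\kappa'T$ and letting $n\to\infty$ gives
$$\frac1{\kappa'}\le\Big(\frac{2a_1}{a_m}-1\Big)+\sum_{l<m}\Big(\frac{a_{l+1}}{a_l}-1\Big)=\sum_{l=1}^m(2^{d_l/L}-1).$$
Here $d_l=j_{l+1}-j_l$ for $l<m$, and $d_m=L+j_1-j_m$. These are positive integers with sum $L$. By convexity, the right side is largest when $m-1$ of them equal $1$. Letting $\kappa'\downarrow\kappa$ proves the first inequality in (15).

For the second, put $x=(m-1)/L$ and $f(x)=x\ln2+2^{1-x}-1$. The middle expression in (15) equals
$$f(x)+x\big(L(2^{1/L}-1)-\ln2\big).$$
We have $|x-1/M|\le1/L$, and $|f'|\le\ln2$ on $[0,1]$. Thus $f(x)\le1/\kappa_M+(\ln2)/L$. The exponential series bounds the remaining term by $(1-\ln2)/L$.

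(b) For any integer $G\ge1$, use the profiles $(1,\dots,1,2^{(j-1)/G})$, $j=1,\dots,G$. Select $\lceil G/M\rceil$ of them with a common label, and use their sets $\mathcal D^i[L]\cup\{-1\}$. Monotonicity gives the nesting in (16). The same argument then yields $1/\kappa\le1/\kappa_M+1/G$. Let $G\to\infty$. ∎

### B. A Matching Design

The sensors attach a rank to each sample. The ranks are arranged so that the samples below any relevant cutoff are spread evenly enough in time.

For $z\in\{1,\dots,M\}$, define
$$\mathcal C_z=\bigcup_{p\in\mathbb Z}\big[2^{p+(z-1)/M},\,2^{p+z/M}\big].$$
The label is the smallest $z$ with $R[L]\in\mathcal C_z$. Put
$$\varphi(y)=\max\big(\mathcal C_z\cap(0,y]\big),\qquad \alpha_i=\frac{h_i}H,\qquad \Phi_i(a)=\kappa_M\int_{1/\alpha_i}^{a/\alpha_i}\frac{dy}{\varphi(y)}.$$
The sample of *rank* $l\ge1$ in loop $i$ is taken at time
$$t^i_l=\big\lfloor T\operatorname{frac}\Phi_i(2l+1)\big\rfloor.$$
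If several ranks fall on the same time, that sample receives the smallest. When a sample of rank $l$ becomes available at node $j$, the node sends it immediately if
$$\frac{h_i}{l}>\frac H{R[j]},\tag{17}$$
and discards it otherwise.

As in dVoI, rule (17) compares the value of a packet with a local price. For $M=1$, the sampling times are simply $\lfloor T\operatorname{frac}\log_2(2l+1)\rfloor$.

**Theorem 4.** Let Assumption 1 hold. The design (17) is $M$-coordinated and monotone. For every horizon and budget vector, it meets the budgets on every sample path and satisfies
$$J\le c(1+\tau_L)^{2\nu}\exp(2\kappa_MH\tau_L),$$
where $c$ is independent of the horizon and budgets. Its exponent ratio is at most $\kappa_M$, with equality if $L\ge2$.

*Proof.* Rule (17) keeps the ranks $l<\alpha_iR[j]$. Hop $j$ therefore sends fewer than $\sum_i\alpha_iR[j]=R[j]$ packets. The sampling times depend on the budgets only through the label, so the design is $M$-coordinated and monotone.

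The function $\varphi$ is nondecreasing and satisfies $\varphi(2y)=2\varphi(y)$. Hence $\int_x^{2x}dy/\varphi(y)$ does not depend on $x$. Evaluating at $x=2^{(z-1)/M}$ gives
$$\int_x^{2x}\frac{dy}{\varphi(y)}=\frac{\ln2}M+\frac{2-2^{1/M}}{2^{1/M}}=\frac1{\kappa_M}.$$
Thus $\Phi_i(2a)=\Phi_i(a)+1$, and $\Phi_i(1)=0$.

Let $q=\lceil\alpha_iR[L]\rceil$. The ranks $1,\dots,q-1$ pass (17) at every hop. Each integer in $[q,2q]$ is a power of two times one of $1,3,\dots,2q-1$. Therefore each of
$$\Phi_i(q)<\Phi_i(q+1)<\dots<\Phi_i(2q)=\Phi_i(q)+1$$
is congruent modulo $1$ either to $0$ or to $\Phi_i(2l+1)$ for a surviving rank $l$.

These points go once around the circle $\mathbb R/\mathbb Z$. For $y\ge q/\alpha_i$, we have $\varphi(y)\ge\varphi(R[L])=R[L]$. Consecutive points are thus at most $\kappa_M/(\alpha_iR[L])$ apart. Allowing for rounding, the initial stamp and the $L$ transmission steps gives
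$$\Delta^i_k[L+1]\le\kappa_MH\tau_L/h_i+L+2.$$
The cost bound follows from (5). The claims about the ratio follow from (6) and Theorem 3(b). ∎

**Remark 3.** This design needs no acknowledgments and no knowledge of the inputs at the schedulers. The Kalman filter is linear in the measurements and inputs. The sensor can therefore run it with zero input and send the result, and the controller can add the contribution of its own inputs.

**Remark 4.** By Theorems 3 and 4, the best ratio of an $M$-coordinated design tends to $\kappa_M$ as $L\to\infty$. We have $\kappa_M>1$ and $\kappa_M=1+(\ln2)/M+O(M^{-2})$. Thus no fixed number of coordination bits recovers the optimal exponent on all path lengths. For large $M$, each extra bit roughly halves the limiting excess.

## VIII. Numerical Example

The table evaluates the exponent ratios without coordination. Its entries come from the theorems and do not depend on the plants.

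| Number of hops $L$ | 2 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| dVoI, balanced prices | 2 | 3 | 5 | 10 | $\infty$ |
| dVoI, best non-random hop-wise prices | 2 | 2 | 2 | 2 | 2 |
| Rank rule (17) | 1.443 | 1.443 | 1.443 | 1.443 | 1.443 |
| Lower bound for every hop-wise design | 1.207 | 1.282 | 1.345 | 1.393 | 1.443 |

For example, take ten hops whose budgets decrease strictly, in fixed proportions, by 10% in total. Balanced dVoI then costs at least $(J^\star)^{9-o(1)}$, while the rank rule costs at most $(J^\star)^{1.443+o(1)}$. With one, two or four coordination bits, the latter exponent falls to approximately $1.314$, $1.169$ or $1.043$.

## IX. Conclusion

We quantified how far hop-wise scheduling can be improved for unstable plants at low rates, with lossless links and input-independent schedulers. Balanced dVoI prices multiply the optimal cost exponent by $L$ in the worst case. For $L\ge2$, the best non-random hop-wise prices give the factor $2$, and ranked samples give $1/\ln2$. The last factor is optimal among all hop-wise designs as $L\to\infty$, and among monotone hop-wise designs for every $L\ge2$.

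For fixed $L\ge2$ and non-monotone designs, the exact optimum between our two bounds remains open. Our results do not cover stable or marginally stable plants.

## Appendix: Proof of Lemma 3

Fix a loop. For $-1\le s<t\le k$, define
$$Y_j(s,t,k)=\Big\|A^{L+1-j}\sum_{a=s+1}^tA^{k-a}\zeta_a\Big\|_\Gamma.$$
At a time $k\le T-L$, hop $j$ transmits exactly when $\sigma_k[j+1]<\sigma_k[j]$ and $\ln Y_j(\sigma_k[j+1],\sigma_k[j],k)>\theta_j$.

*Part 1: The dominant mode is visible in the value.* Let $\xi$ be an eigenvalue of $A$ with $|\xi|=e^h$. Write the minimal polynomial of $A$ as $(z-\xi)p(z)$. Then $p(A)\ne0$ and $Ap(A)=p(A)A=\xi p(A)$.

A nonzero column $v$ of $p(A)$ is an eigenvector for $\xi$. Since $A-BF$ is stable, $Fv\ne0$, and so $Fp(A)\neq0$. A nonzero row $q$ of $Fp(A)$ is a left eigenvector for $\xi$. Since $(I-KC)A$ is stable, $qK\ne0$. Hence
$$Fp(A)A^mK=\xi^mFp(A)K,\qquad Fp(A)K\ne0.$$

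The left side is a fixed linear combination of $FA^mK,\dots,FA^{m+\nu-1}K$. At least one of these matrices therefore has norm at least $ce^{hm}$. By the forms of $\Gamma$ and $\zeta_0$, there is $\gamma>0$ such that, for every $j$, any $\nu$ consecutive positive integers include a $g$ with
$$\mathbb E\|A^{L-j+g}\zeta_0\|_\Gamma^2\ge\gamma e^{2hg}.$$
Call such a $g$ *$j$-regular*.

*Part 2: Good times.* Write $g=k-s$. Call $k$ *typical* if, for all $j$ and all $-1\le s<t\le k$,
$$\ln Y_j(s,t,k)\le hg+\sqrt{n+g},\tag{18}$$
$$\ln Y_j(s,t,k)\ge hg-\sqrt{n+g}\quad\text{whenever $g$ is $j$-regular}.\tag{19}$$

We have $\mathbb EY_j^2\le cg^{2\nu}e^{2hg}$. By Markov's inequality, an instance of (18) fails with probability at most $cg^{2\nu}e^{-2\sqrt{n+g}}$.

If $g$ is $j$-regular, the independent term $a=s+1$ gives $\mathbb EY_j^2\ge\gamma e^{2hg}$. Thus $Y_j$ is the norm of a Gaussian vector with a coordinate of variance at least $\gamma e^{2hg}/\nu$. An instance of (19) therefore fails with probability at most $ce^{-\sqrt{n+g}}$.

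For each $g$, there are $g$ choices of $t$. Using $\sqrt{n+g}\ge(\sqrt n+\sqrt g)/2$, we obtain, uniformly in $k$,
$$\mathbb P(k\text{ is not typical})\le c\sum_{g\ge1}g^{2\nu+1}e^{-\sqrt{n+g}}\le ce^{-\sqrt n/2}.$$
Call $k\in[L\nu,T-L]$ *good* if $k-L\nu,\dots,k$ are all typical. The probability claim follows.

*Part 3: Age bounds.* For (a), put $g=\Delta_k[j+1]$. The transmission and (18) give $\theta<hg+\sqrt{n+g}$. If $hg\ge\theta$, there is nothing to prove. Otherwise $g=O(n)$, and so $hg\ge\theta-O(\sqrt n)$.

We prove (b) by induction on $j$, for every $k\le T-L$ such that $k-j\nu,\dots,k-1$ are nonnegative and typical. The case $j=0$ holds because $\Delta_k[1]=0$. For $j\ge1$, put $s=\sigma_k[j+1]$.

If $\sigma_{k-\nu}[j]\le s$, then $\Delta_k[j+1]\le\Delta_{k-\nu}[j]+\nu$, and the induction hypothesis applies.

Otherwise, node $j$ holds a stamp larger than $s$ throughout $k-\nu,\dots,k-1$. Hop $j$ must then be silent at these times, and node $j+1$ holds $s$ throughout. At one of them, the age $g$ at node $j+1$ is $j$-regular. Silence and (19) give
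$$hg-\sqrt{n+g}\le\theta_j\le\theta.$$
Hence $g=O(n)$ and $hg\le\theta+O(\sqrt n)$. Since $\Delta_k[j+1]\le g+\nu$, the proof is complete. ∎
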